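# The Conductance of Every Time Interval in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much harder is it to find a well-separated community in an evolving network than in a fixed one? DiTursi, Ghosh and Bogdanov asked for the vertex set and time interval of lowest temporal conductance. Their heuristic searches quadratically many intervals, each with its own graph. We show that the search over time can be made almost free.

Given a log of $N$ interactions among $n$ vertices and any fixed $\delta>0$, we approximate the conductance of *every* interval within a factor $O(\sqrt{\log n})$ in total time $O(N^{1+\delta})$. The same bounds hold for finding the lowest temporal conductance community. They match the best known bounds for one static graph, and our reduction to the static problem loses only a constant factor. The main tool is a single small edge set that contains approximately minimum terminal cuts for all prefixes of an edge sequence at once.

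## I. Introduction

*Can we find who formed a community, and when, in about the time needed to read the interaction log?* A group may interact intensely for an hour and mix with the rest of the network immediately afterwards. Only intervals that end at the right moment reveal it, and any timestamp may be that moment for some group.

DiTursi, Ghosh and Bogdanov [1] formalized this task as minimizing temporal conductance. Their method, PHASR, lower-bounds the conductance of every interval by combining precomputed eigenvalues. It discards intervals with a large bound and searches the others by hashing. The bound is one-sided: a subinterval contributes nothing to it if a single vertex is silent there. Hence no interval is guaranteed to be pruned, and the output has no approximation guarantee.

The difficulty is greatest at full temporal resolution. There are then $\Theta(N^2)$ intervals, most of them containing $\Theta(N)$ interactions. Even a dynamic algorithm with constant update time would need quadratic time to visit them all.

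We give an *Anchor, Probe and Contract (APC)* method that avoids this. The contributions are:

- **Two-sided bounds for all intervals.** An index built in time $O(N^{1+\delta})$ approximates the conductance of any interval within $O(\sqrt{\log n})$, in polylogarithmic query time.
- **A reduction from temporal to static community detection.** Any static $\gamma$-approximation yields a temporal $O(\gamma)$-approximation, through static instances of almost-linear total size. A static graph is the case of one timestamp, so further asymptotic progress on the ratio requires progress on the static problem.
- **Cut covers for all prefixes.** For an edge sequence of size $L$ with $k$ unit terminals, we find $O(kL^\delta)$ edges that contain a constant-factor minimum cut for every terminal bipartition in every prefix.

## II. Related work

**Static conductance.** The best known ratio is $O(\sqrt{\log n})$ [2]. Sherman [3] attained it with $n^\varepsilon$ maximum flows, and Lau, Tung and Wang [4] treat arbitrary vertex weights. We use such an algorithm as a black box.

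**Time-window data structures** with near-linear preprocessing are known for connected components, degrees and related counts [5]. We know of no earlier one with almost-linear preprocessing that approximates conductance within even a polylogarithmic factor.

**Dynamic algorithms** follow one sequence of graphs. Expander hierarchies give an $n^{o(1)}$-approximation of conductance [6]. Dynamic $j$-trees give a polylogarithmic approximation of sparsest cut with update time $O(n^{0.001})$ [7]. Monotone sequences have recently been exploited for flows and effective resistances [8]. These algorithms work online, which ours does not. Applied to all intervals, however, they need one pass per starting time.

**Vertex sparsifiers.** Dividing an update sequence into blocks and shrinking the graph for each block is a standard offline technique [9], [10]. For $k$ unit terminals, Chuzhoy [11] obtained constant-quality cut sparsifiers of size $O(k^3)$ by contracting well-linked sets, in time exponential in $k$. Edge sets containing all minimum terminal cuts, or all small ones, appear in [12], [13]. These constructions shrink one graph, whereas we must shrink a whole sequence.

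**Ideas we borrow.** We use Chuzhoy's contraction argument, and the practice from decremental algorithms of only ever splitting clusters [14], [15]. Our static subroutine follows the flow-or-cut scheme of Leighton and Rao [16], with Garg–Könemann routing [17] and a variant of random ball carving [18].

## III. Problem definition

A *temporal graph* has $n$ vertices, a timeline $\{0,\dots,T-1\}$, and integer weights $w(u,v,t)\ge0$ on unordered pairs $u\neq v$. Let $M$ be the number of nonzero weights and $N$ their sum. When weights count calls, messages or packets, $N$ is the length of the log. We assume that every vertex interacts at least once.

For an interval $I$, let $G_I$ be the graph with weights summed over $I$. The conductance of a vertex set $C$, and that of the interval, are
$$\phi(C,I)=\frac{\mathrm{cut}(C,I)}{\min\{\mathrm{vol}(C,I),\mathrm{vol}(\bar C,I)\}},\qquad \phi(I)=\min_C\phi(C,I).$$
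Ratios with denominator zero count as $\infty$. We ignore intervals without interactions. For all others, any single active vertex shows that $\phi(I)\le1$.

Let $\eta(I)>0$ be an easily evaluated normalization that does not increase when $I$ grows. Intervals with $\eta(I)=\infty$ are excluded. In [1], $\eta([t,t'])=(t'-t)^{-\alpha}$.

**Problem 1 [Best community, from [1]].** Find $C$ and $I$ minimizing $\eta(I)\phi(C,I)$.

**Problem 2 [All intervals].** Build an index that estimates $\phi(I)$ for any given $I$.

Constants below may depend on $\delta$, and $\tilde O$ hides powers of $\log(NT)$.

**Theorem 1 [Temporal to static].** *Fix $\delta>0$. Let $\mathcal A$ be a $\gamma$-approximation algorithm for the conductance of static weighted graphs with at most $2n$ vertices. There is a randomized index with $\tilde O(1)$ query time whose answers satisfy, with high probability,*
$$\phi(I)\le\tilde\phi(I)\le O(\gamma)\,\phi(I)\quad\text{for all intervals } I.$$
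*It can be built within either of the following bounds:*

1. *expected time $O(N^{1+\delta})$, plus calls to $\mathcal A$ on graphs with $O(N^{1+\delta})$ edges in total;*
2. *time $\tilde O(M+nT)$, plus $\tilde O(T)$ calls to $\mathcal A$ on graphs with $\tilde O(n)$ edges.*

*For a given $I$, a set $C$ with $\phi(C,I)\le\tilde\phi(I)$ can be produced within the same bound.*

Bound 1 is the main result. Bound 2 is much simpler. It handles large weights, and is almost linear whenever a typical snapshot touches a constant fraction of the vertices.

**Corollary 2 [Approximation].** *For every fixed $\delta>0$, Problems 1 and 2 have $O(\sqrt{\log n})$-approximations in expected time $\tilde O(\min\{N,\,M+nT\}^{1+\delta})$.*

## IV. Methods

Conductance is not monotone in the interval, because cuts and volumes both grow. We first restore monotonicity at one end (Sec. IV-B). We then compress all choices of that end together (Sec. IV-C), and recurse on the other end (Sec. IV-D). Proofs are in the Appendix.

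### A. Preliminaries

**Growing graphs.** A *growing graph* $H$ is a multigraph whose edges have arrival times $0,1,2,\dots$. Each edge is *soft*, with capacity 1, or *rigid*, with capacity $\infty$. We write $H_s$ for the graph of edges that have arrived by time $s$, and $|H|$ for the number of vertices and edges. The edges of $H_s$ leaving a set $S$ form $\partial_sS$, and their capacity is $c_s(S)$. We drop $s$ for a static graph.

**Masses.** A *mass* is a nonnegative integer function on the vertices, extended to sets by summation. For an edge list $R$, the mass $\deg R$ counts the edges of $R$ at each vertex. The *sparsity* of a static graph is
$$\mathrm{sp}(H,\mu)=\min_S\frac{c(S)}{\min\{\mu(S),\mu(\bar S)\}}.$$
We call $\mu$ *$\kappa$-linked* in $H$ if $\mathrm{sp}(H,\mu)\ge1/\kappa$.

**Known tools.** We use the following results, for any fixed $\varepsilon>0$.

- **(T1) Distances** [19, Thm. 1.3]. Consider a graph of size at most $m$ whose edge lengths change within $[1,\mathrm{poly}(m)]$. There is a constant $A=A(\varepsilon)$ and a deterministic structure with initialization time $O(m^{1+\varepsilon})$ and update and query time $O(m^\varepsilon)$. A query returns $\tilde d$ with $\mathrm{dist}(u,v)\le\tilde d\le A\cdot\mathrm{dist}(u,v)$. On request it lists a walk of length at most $\tilde d$, in time linear in its number of edges. Rounding lengths to integers is absorbed in $A$.
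- **(T2) Expander pruning** [14], applied to a bounded-degree expander. There are absolute constants $d_0,c_0>0$ such that, for every $k$, one can build in near-linear time a $k$-vertex graph $D$ of maximum degree at most $d_0$ with the following property. After any deletion of at most $c_0k$ edges, one finds in near-linear time a set $Y$ with $|Y|\ge3k/4$ in which every $S\subseteq Y$ has at least $c_0\min\{|S|,|Y\setminus S|\}$ remaining edges to $Y\setminus S$.
- **(T3) Maximum flow** [20]. With polynomially bounded integer capacities, an integral maximum flow takes time $m^{1+o(1)}$.
- **(T4) Edge sparsifiers** [21]. In near-linear time one obtains a weighted graph with $\tilde O(n)$ edges in which, with high probability, every cut is between one and two times its original value.
- **(T5) Static conductance** [3], [4], with (T3). The conductance of a weighted graph has a randomized $O(\sqrt{\log n})$-approximation in time $\tilde O(m^{1+\varepsilon})$.

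### B. Anchors and probes

A *certificate* consists of a set $C$, intervals $J\subseteq J'$, and a value
$$\lambda\ge\frac{\mathrm{cut}(C,J')}{\min\{\mathrm{vol}(C,J),\mathrm{vol}(\bar C,J)\}}.$$
It *serves* every $I$ with $J\subseteq I\subseteq J'$, and for such $I$ it proves $\phi(C,I)\le\lambda$. Our index is a list of certificates.

The first lemma lets us ignore volume near one end of an interval, while still counting cut edges there. Write $\mathrm{vol}_J$ for the degree mass of $G_J$.

**Lemma 1 [Anchors].** *Let $J_1$ be a suffix and $J_2$ a prefix of $I$, each holding at least $3/4$ of its weight. Then*
$$\min\{\mathrm{sp}(G_I,\mathrm{vol}_{J_1}),\ \mathrm{sp}(G_I,\mathrm{vol}_{J_2})\}\le2\phi(I).$$

Once the mass is fixed, sparsity is monotone in time and binary search applies.

**Lemma 2 [Probes].** *Let $H$ be a growing graph with at most $N+T$ times, and let $\mu$ have total at most $2N$. With $\tilde O(1)$ calls to $\mathcal A$ on graphs of size $O(|H|)$, one finds $O(\log N)$ triples $(S,s_0,\lambda)$ with $c_{s_0}(S)/\min\{\mu(S),\mu(\bar S)\}\le\lambda$. With high probability, for every $s$, the minimum of 1 and the values $\lambda$ of triples with $s_0\ge s$ is at most $4\gamma\cdot\mathrm{sp}(H_s,\mu)$.*

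These two lemmas give bound 2. For bound 1 they leave about $N$ probes on graphs of size $N$, so the graphs must be made smaller.

### C. Covering the cuts of all prefixes

**Definition.** A set $F$ of soft edges is a *$q$-cover* of a growing graph $H$ with mass $\pi$ if, for every time $s$ and set $S$, there is a set $S'$ with
$$\partial_sS'\subseteq F\qquad\text{and}\qquad c_s(S')+\pi(S\triangle S')\le q\,c_s(S).\tag{1}$$

Think of $\pi(v)$ as the number of edges that may later be attached at $v$. Then (1) says that contracting all edges outside $F$ costs at most a factor $q$, at every time and whichever of those edges are attached.

**Theorem 3 [Prefix cover].** *For every $\delta>0$ there is a constant $q$ such that, given $(H,\pi)$ with $L=|H|+\pi(V)$, a $q$-cover of size $O(\pi(V)L^\delta)$ can be computed in expected time $O(L^{1+\delta})$.*

We run time backwards, and split a cluster whenever its boundary stops being $O(1)$-linked. Testing this directly would need a constant-factor approximation of sparsest cut. We avoid that by also accepting splits that are not sparse, provided their pieces have few vertices. Progress is measured by the potential $\pi(X)|X|^p$, for a small constant $p$.

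**Lemma 3 [Size-weighted carving].** *For every $p\in(0,1]$ there is a constant $\beta$ with the following property. A graph on vertex set $X$ with edge lengths $\ell$ can be randomly partitioned, in expected near-linear time, into parts of diameter at most 1, so that every edge $e=uv$ satisfies*
$$\mathbb E\big[\mathbf 1_{e\text{ is cut}}\,(\omega(u)+\omega(v))\big]\le\beta\ell_e,\qquad\text{where }\ \omega(v)=(|\mathrm{part}(v)|/|X|)^p.$$

The weights $\omega$ remove the logarithmic factor of ordinary ball carving.

**Lemma 4 [Link or split].** *For all $p,\varepsilon\in(0,1]$ there are constants $\kappa\ge1$ and $\theta\in(0,1)$ with the following property. Given a static graph $H$ on $X$ with only soft edges, a mass $\pi$ of total $k\ge1$, and $b\ge1$, one finds in expected time $O((|H|+k)^{1+\varepsilon})$ one of:*

- ***Link:*** *a mass $\nu\le\pi$ with $\nu(X)\le k/b$, such that $\pi-\nu$ is $\kappa$-linked;*
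- ***Split:*** *a partition of $X$ with $\sum_i(\pi(X_i)+c(X_i))\,|X_i|^p\le(1-\theta/b)\,k|X|^p$.*

For a growing graph with only soft edges, the following procedure applies Lemma 4 along the timeline. It starts with $(V,\pi)$, the last time, and $F_0=\emptyset$.

> **Algorithm 1: Peel$(X,\pi_X,z)$**
> 1. If $\pi_X=0$, output the *cell* $(X,[0,z],0,0)$ and return.
> 2. Binary search, running Lemma 4 on $(H_s[X],\pi_X)$, for $a\in[0,z+1]$ such that time $a$ answers Link and time $a-1$ answers Split. Time $z+1$ counts as Link and time $-1$ as Split.
> 3. If $a\le z$, output the cell $(X,[a,z],\pi_X,\nu_X)$, where $\nu_X$ is the Link answer.
> 4. If $a>0$, add to $F_0$ the edges of $H_{a-1}[X]$ between parts of the Split answer. For each such edge, add one unit of mass at both endpoints. Call Peel on every part, with its new mass and time $a-1$.

The binary search does not need the answers to be monotone.

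**Lemma 5 [Peeling].** *Let $P=\pi(V)|V|^p$.*

- *(a) For every $s$, the cells with $s\in[a,z]$ partition $V$. The edges of $H_s$ between these cells lie in $F_0$, and $\pi_X(v)$ is at least $\pi(v)$ plus the number of such edges at $v$.*
- *(b) In each cell, $\pi_X-\nu_X$ is $\kappa$-linked in $H_s[X]$ for all $s\in[a,z]$.*
- *(c) $|F_0|\le P$, each cell has $\nu_X(X)\le P/b$, and $\sum_{\mathrm{cells}}\nu_X(X)\le P/\theta$.*
- *(d) The recursion has $O(b\log(P+2))$ generations. In each generation, and also among the leaves, the sets $X$ are disjoint and their masses total at most $P$.*

The leftover masses $\nu_X$ are individually much smaller than $\pi$, and together only slightly larger. We cover them recursively. The recursion has constant depth, so the quality stays constant.

### D. APC: Anchor, Probe and Contract

List the interactions in time order as $e_1,\dots,e_N$. Every time interval is an interval of this list, so it suffices to treat list intervals.

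An *instance* $(H,\mu,R)$ consists of a growing graph, a mass, and a list $R$ of additional soft edges. Let $R_t$ be the first $t$ edges of $R$, and let $\mu_t=\mu+\deg R_t$. The task is to estimate
$$\psi(s,t)=\mathrm{sp}(H_s+R_t,\ \mu_t)$$
for all $s$ and all $1\le t\le|R|$.

There is one *root instance* for each $j\ge0$ with $2^j\le N$ and each *anchor* $a\le N$ that is a positive multiple of $2^j$:

- $H_s$ consists of the $s$ interactions just before $e_a$, for $0\le s<2^j$;
- $\mu=0$;
- $R$ consists of the $2^{j+3}$ interactions starting at $e_a$, or as many as exist.

Its vertices are the endpoints of these interactions. We also create the root instances of the reversed list. Fix a small $\varepsilon>0$ and put $b=\lceil N^\varepsilon\rceil$.

> **Algorithm 2: APC$(H,\mu,R)$**
> 1. For each power of two $t'\le|R|$, probe $(H+R,\mu_{t'})$, with $R$ present at all times. Record each triple $(S,s_0,\lambda)$ as serving all $(s,t)$ with $s\le s_0$ and $t'\le t\le|R|$.
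> 2. If $|R|=1$, return.
> 3. Compute a cover $F$ of $(H,\deg R)$ by Theorem 3 with exponent $\varepsilon$. Let $U$ be the set of endpoints of $F\cup R$.
> 4. Let $s^*$ be the first time at which every vertex with $\mu(v)>0$ is connected to $U$ in $H_s-F$. If there is none, return.
> 5. Form the contraction $(\tilde H,\tilde\mu)$ for times $s\ge s^*$.
> 6. Divide $R$ into at most $b$ consecutive blocks of size at most $\lceil|R|/b\rceil$. For each block $Q$, with preceding edges $R^-$, call APC$(\tilde H+R^-,\ \tilde\mu+\deg R^-,\ Q)$, with $R^-$ present at all times.

The contraction $\tilde H$ has vertex set $U$ and soft edges $F$, with their arrival times. To obtain its rigid edges, scan the edges of $H-F$ in order of arrival. Whenever two components that both meet $U$ merge, add a rigid edge at that time between a vertex of $U$ in each. The mass $\tilde\mu$ moves each $\mu(v)$ to a vertex of $U$ in the component of $v$ at time $s^*$.

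Thus $|\tilde H|=O(|F|+|R|)$, however many graphs the sequence $H_s$ contains.

**Theorem 4 [Correctness of APC].** *Every recorded triple yields a certificate of the same value for the intervals it serves. With high probability, for every root instance and every $(s,t)$, the minimum of 1 and the recorded values serving $(s,t)$ is $O(\gamma)\,\psi(s,t)$.*

*Complexity analysis.* The root instances have total size $O(N\log N)$, and the recursion has depth at most $\lceil1/\varepsilon\rceil$. On each level the lists $R$ have total length $O(N\log N)$. Inductively all instances have size $O(N^2)$, so Theorem 3 gives $|\tilde H|=O(|R|N^{2\varepsilon})$. Each call has at most $b$ children, so each level has total size $\tilde O(N^{1+3\varepsilon})$. The running time, the storage and the total size of all calls to $\mathcal A$ are therefore $N^{1+O(\varepsilon)}$. We take $\varepsilon$ to be a small multiple of $\delta$.

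## V. Conclusions

Searching over all time intervals costs a constant factor in quality and an arbitrarily small polynomial factor in time, compared with one static graph. This gives the problem of [1] the best known static guarantee, and gives every interval a two-sided pruning bound.

The result is theoretical. Its constants grow quickly as $\delta$ decreases, and the whole log must be known in advance. One regime remains open: when the weights are very large and the snapshots very sparse, neither $N$ nor $M+nT$ is close to the input size $M$.

## Appendix: Proofs

### Proof of Lemma 1: Anchors

Let $C$ attain $\phi(I)$, with $x=\mathrm{vol}(C,I)\le W/2$, where $W=\mathrm{vol}(V,I)$. The two subintervals overlap, so their union is $I$. Hence one of them, $J$, has $\mathrm{vol}(C,J)\ge x/2$. It omits at most $W/4$ volume, so $\mathrm{vol}(\bar C,J)\ge W/2-W/4\ge x/2$. ∎

### Proof of Lemma 2: Probes

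*One call to $\mathcal A$ approximates sparsity within $2\gamma$.* Contract the rigid edges. If the mass lies on at most one vertex, the sparsity is infinite. If it meets two components, return one of them.

Otherwise keep only the component holding the mass, and let $c\ge1$ be its total capacity. Put $\Lambda=4\gamma c(c+\mu(V))$. Give each $v$ with $\mu(v)>0$ a pendant twin, attached by an edge of weight $\Lambda\mu(v)$.

Call a cut *proper* if it severs no twin edge and has mass on both sides. Each side $S$ of a proper cut has volume between $2\Lambda\mu(S)$ and $3\Lambda\mu(S)$. So $\mathcal A$ returns a cut of conductance at most $\gamma c/(2\Lambda)=1/(8(c+\mu(V)))$.

A cut severing a twin edge has conductance at least $1/(3\mu(V))$, and any other improper cut has conductance at least $1/(2c)$. The returned cut is therefore proper, and its sparsity is within $3\gamma/2$ of optimal. If $\mathcal A$ is randomized, we repeat it logarithmically many times.

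*Binary search.* Take each $\lambda$ in $\{0\}\cup\{2^{-i}:0\le i\le\lceil\log_2N\rceil\}$. Say that time $s$ *succeeds* if the cut returned for $H_s$ has ratio at most $\lambda$. Add a succeeding sentinel before the first time and a failing one after the last. Binary search for a succeeding $s_0$ followed by a failure, and record its cut unless it is the sentinel.

Sparsity is nondecreasing in $s$, so $2\gamma\cdot\mathrm{sp}(H_s,\mu)>\lambda$ for all $s>s_0$. Thus every threshold $\lambda\ge2\gamma\cdot\mathrm{sp}(H_s,\mu)$ has $s_0\ge s$. A positive sparsity is at least $1/N$, so rounding up to a threshold loses at most a factor 2. ∎

### Proof of Lemma 3: Size-weighted carving

Let $K=\lceil8^{1/p}\rceil$ and $r_j=4^{-j-1}$. Stage $j=0,1,\dots$ has $K^j$ steps. A step draws a uniform vertex of $X$. If that vertex is still present, we remove its ball in the remaining graph as a new part, with radius uniform in $[r_j,2r_j]$. We stop when nothing remains.

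A part from stage $j$ has diameter at most $4r_j\le1$. The expected number of draws is $O(|X|\log|X|)$, and Dijkstra's algorithm scans only edges at removed vertices.

Let $x_j(v)$ be the fraction of $X$ within distance $r_j$ of $v$ in the graph remaining after stage $j$. Set it to 0 if $v$ is gone. During the stage this ball only shrinks, and drawing any of its vertices removes $v$. Hence $\Pr[x_j(v)\ge y]\le e^{-yK^j}$ for $y>0$, and
$$\mathbb E\,x_j(v)^{1+p}\le\int_0^\infty(1+p)y^pe^{-yK^j}dy\le2K^{-j(1+p)}.$$

Condition on the state after stage $j$, with $u$ and $v$ both present. Write $x=x_j(u)$ and $x'=x_j(v)$. Later parts have diameter at most $r_j$ in the remaining graph, so $\omega(u)+\omega(v)\le x^p+x'^p$.

For a step of stage $j+1$ to separate $u$ from $v$, its center must lie in one of their two balls. Its radius must also fall in an interval of length at most $\ell_e$. This has probability at most $(x+x')\ell_e/r_{j+1}$. Since $(x+x')(x^p+x'^p)\le2(x^{1+p}+x'^{1+p})$, stage $j+1$ contributes at most
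$$K^{j+1}\cdot4^{j+2}\ell_e\cdot8K^{-j(1+p)}\le128K\,2^{-j}\ell_e$$
to the expectation. Stage 0 contributes at most $8\ell_e$. Take $\beta=256K+8$. ∎

### Proof of Lemma 4: Link or split

Place $\pi(v)$ tokens at each vertex $v$, and build the graph $D$ of (T2) on the $k$ tokens. Let $m=|H|+k$ and $h=\lceil\log_2m\rceil$. Let $\zeta>0$ be a small constant, fixed in Step 2.

**Step 1: routing.** Edge lengths start at zero. Phase $i=1,\dots,h$ has threshold $\Delta_i=2^im/\zeta$, and begins by adding $k2^i$ to every length.

For each edge of $D$, query (T1) for the locations of its two tokens. If $\tilde d\le\Delta_i$, shorten the reported walk to a simple path, *route* the edge along it, and multiply the lengths on the path by $1+\zeta$. Otherwise the edge *fails* in this phase. Lengths never decrease, so its tokens remain at distance more than $\Delta_i/A$.

We record three facts.

- Phase $i$ adds at most $\zeta k\Delta_i$ total length at its start, and at most $\zeta\Delta_i$ per path. So the total length after it is at most $(2+d_0)\zeta k\Delta_i$.
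- An edge has length in $[1,\Delta_h]$ whenever it is used. So it lies on at most $1+\log_{1+\zeta}\Delta_h=O(h)$ paths.
- A reported walk has at most $m/(\zeta k)$ edges. So each phase makes $O(m)$ updates and queries.

Using (T1) with exponent $\varepsilon/2$ gives the stated time.

**Step 2: some phase $i$ has more than $c_0k/2$ failures.** Apply Lemma 3 to the lengths at the end of that phase, multiplied by $A/\Delta_i$. Every failed edge has its tokens in different parts. So at least $c_0k/(2d_0)$ tokens lie outside a largest part, and these have $\omega\le2^{-p}$.

Write $\omega_l=(|X_l|/|X|)^p$ and $\theta_1=(1-2^{-p})c_0/(4d_0)$. Then
$$\sum_l\pi(X_l)\omega_l\le(1-2\theta_1)k,\qquad\mathbb E\sum_lc(X_l)\omega_l\le\beta A(2+d_0)\zeta k.$$
Choose $\zeta$ so that the last bound is at most $\theta_1k/2$. By Markov's inequality, an expected two trials give $\sum_lc(X_l)\omega_l\le\theta_1k$. This is a Split.

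**Step 3: no such phase exists.** Then at most $c_0k$ edges of $D$ fail in more than half the phases. Delete them, take $Y$ from (T2), and let $\pi_Y$ be the mass of the tokens in $Y$. Counting the paths across any set $S$ gives
$$\tfrac h2\,c_0\min\{\pi_Y(S),\pi_Y(\bar S)\}\le O(h)\,c(S).$$
Thus $\pi_Y$ is $\kappa_1$-linked for a constant $\kappa_1$.

Let $\sigma=\pi-\pi_Y$, so $\sigma(X)\le k/4$. Compute an integral maximum flow with supplies $\sigma$, sink capacities $\pi_Y$, and edge capacities $\kappa_2=\lceil4/(1-2^{-p})\rceil$. Let $\nu$ be the unrouted supply.

*Suppose $\nu(X)\le k/b$.* Every cut has a side $S$ with $\pi_Y(S)\le\kappa_1c(S)$. Flow that starts in $S$ either ends there or leaves it, so $(\sigma-\nu)(S)\le\pi_Y(S)+\kappa_2c(S)$. Hence $\pi-\nu$ is $(2\kappa_1+\kappa_2)$-linked. This is a Link.

*Suppose $\nu(X)>k/b$.* The source side $Z$ of a minimum cut satisfies
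$$\kappa_2c(Z)+\pi_Y(Z)+\nu(X)=\sigma(Z).$$
Therefore $k/b<\pi(Z)\le2\sigma(Z)\le k/2$ and $c(Z)\le\pi(Z)/\kappa_2$. Both sides of the cut have mass at least $\pi(Z)$, and one of them has at most half the vertices. So the partition $\{Z,\bar Z\}$ has
$$\sum_l(\pi(X_l)+c(X_l))\,\omega_l\le k-(1-2^{-p})\pi(Z)+2c(Z)\le k-\frac{(1-2^{-p})k}{2b}.$$
This is a Split. Take $\theta=\min\{\theta_1,(1-2^{-p})/2\}$. ∎

### Proof of Lemma 5: Peeling

Give a call the potential $\pi_X(X)|X|^p$. By Lemma 4, its children together have at most $1-\theta/b$ times that potential. The potential of a call is at least its mass, which is an integer. This proves (d), and shows that all potentials sum to at most $bP/\theta$.

Since $\nu_X(X)\le\pi_X(X)/b$, both bounds on $\nu$ follow. The leaves have total mass $\pi(V)+2|F_0|$, which is at most $P$. This proves (c).

A call handles the times $[a,z]$ itself and passes all earlier times to a partition of $X$. So the cells at time $s$ partition $V$. Two such cells were separated by a split at some time $a-1\ge s$. Every edge of $H_s$ between them was present then, so it entered $F_0$ and added mass at its endpoints. This proves (a).

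Part (b) holds at time $a$, and adding edges preserves it. ∎

### Proof of Theorem 3: Prefix cover

If $\pi=0$, the empty set is a cover, with $S'=\emptyset$. Otherwise, if $L$ is below a constant, take all soft edges. So assume that $L$ is large. We may renumber times so that there are at most $L$ of them.

**Step 1: removing rigid edges.** Let $w(v)$ be $\pi(v)$ plus the number of soft edges at $v$. Scan the rigid edges in order of arrival, keeping a representative for each class of rigidly connected vertices. Discard edges inside a class.

When an edge merges classes $B$ and $B'$ with $w(B)\le w(B')$, replace it by a *bundle* of $w(B)$ parallel soft edges between their representatives, with the same arrival time. The representative of $B'$ represents the union. A unit of $w$ lies in the lighter class $O(\log L)$ times, so the new graph has size $O(L\log L)$.

Take a $q$-cover of the new graph. Form $F$ by keeping its original edges and, for each nonempty bundle that it contains entirely, adding all original soft edges at the lighter class $B$. This does not increase the size.

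A set $S$ with $c_s(S)<\infty$ has the same capacity in the new graph. Let $S'$ be given there by (1). Form $S''$ by moving each vertex to the side of its representative at time $s$.

Following the successive representatives of a moved vertex shows that it lies in the lighter class of a bundle whose ends $S'$ separates. Hence $w(S'\triangle S'')$ is at most the number of bundle edges cut by $S'$. This pays for the moved mass and for all newly cut edges, and those edges lie in $F$. The set $S''$ cuts no rigid edge, so it satisfies (1). From now on all edges are soft.

**Step 2: the recursion.** Fix a small $\varepsilon>0$. Use $p=\varepsilon^2$ and $b=L^\varepsilon$ throughout the recursion.

Run Peel. For each cell $(X,[a,z],\pi_X,\nu_X)$, form a growing graph $H^X$ on the times $[a,z]$. It consists of $H[X]$ and a new vertex $g$, joined from the start to each $v$ by $(\pi_X-\nu_X)(v)$ parallel edges. Its mass $\nu^+$ equals $\nu_X$ on $X$ and $\nu_X(X)$ at $g$.

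Recursively compute $q'$-covers of these instances. Let $F$ be the union of $F_0$ and these covers, without the edges at $g$. We claim that $F$ is a $q$-cover for $q=q'(1+\kappa)+\kappa$.

Fix $s$ and $S$, and a cell with $s\in[a,z]$. Let $c^X$ denote capacity in $H_s[X]$. By Lemma 5(b), one of $S\cap X$ and $X\setminus S$, call it $S_X$, has $(\pi_X-\nu_X)(S_X)\le\kappa c^X(S_X)$. Its capacity in $H^X_s$ is then at most $(1+\kappa)c^X(S_X)$.

Apply (1) in $H^X$ to get $S'_X$. If $g\in S'_X$, the moved mass is at least $\nu_X(X)\ge\nu^+(S_X)$, so we may replace $S'_X$ by $\emptyset$. Thus we may assume $S'_X\subseteq X$, and (1) gives
$$c^X(S'_X)+(\pi_X-\nu_X)(S'_X)+\nu_X(S_X\triangle S'_X)\le q'(1+\kappa)\,c^X(S_X).$$
Adding the bound on $(\pi_X-\nu_X)(S_X)$ yields
$$c^X(S'_X)+\pi_X(S_X\triangle S'_X)\le q\,c^X(S_X).\tag{2}$$

Inequality (2) is unchanged when both sets are complemented in $X$, so we may take $S_X=S\cap X$. Let $S'=\bigcup_XS'_X$. By Lemma 5(a), $\partial_sS'\subseteq F$. An edge between cells that $S'$ cuts and $S$ does not has an endpoint in $S\triangle S'$, where $\pi_X-\pi$ pays for it. Summing (2) over the cells proves the claim.

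**Step 3: depth and size.** A subinstance has at most one more vertex than its parent, so $|V|^p\le2L^p$ at constant depth. By Lemma 5(c), its mass is at most $4L^{p-\varepsilon}\le L^{-\varepsilon/2}$ times its parent's. All masses therefore vanish after $O(1/\varepsilon)$ levels, and $q$ is a constant.

Also by Lemma 5(c), the total mass grows by at most a factor $4L^p/\theta$ per level. Since $p=\varepsilon^2$, it is at most $\pi(V)L^{O(\varepsilon)}$ on every level. Each instance contributes at most $2L^p$ times its mass to $F$. Hence $|F|\le\pi(V)L^{O(\varepsilon)}$.

**Step 4: running time for a single time.** By Lemmas 4 and 5(d), running Peel and building the graphs $H^X$ costs $L^{O(\varepsilon)}$ times the size plus mass of the instance, as long as these are at most $L^2$. So it suffices to show that each level has total size $L^{1+O(\varepsilon)}$.

With one time, the cells are leaves of the Peel recursion and are disjoint. We build $H^X$ only when $\nu_X\ne0$. Each level therefore adds only $O(L^p)$ times its total mass to the total size. This proves the theorem for a single time.

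**Step 5: running time in general.** Cells for different times may share their *initial* edges, those present at time $a$. They do not share their *later* edges, which arrive in $(a,z]$. Indeed, an edge arriving at time $s$ lies inside at most one cell of time $s$. So we compress the initial edges before recursing.

Let $E_X$ be the later edges of $H^X$, and let $\tau=\nu^++\deg E_X$. By Step 4, compute a $q_0$-cover $F_1$ of the static graph $(H^X_a,\tau)$ with at most $L^{O(\varepsilon)}$ edges per unit of $\tau$. Here $q_0$ is a constant. Contract the components of $H^X_a-F_1$, delete loops and isolated massless vertices, and recurse on the result.

For any $S$, the cover $F_1$ gives a union $S_1$ of components with $c_a(S_1)+\tau(S\triangle S_1)\le q_0c_a(S)$. The term $\deg E_X$ pays for newly cut later edges. So for all $s\in[a,z]$,
$$c_s(S_1)+\nu^+(S\triangle S_1)\le q_0\,c_s(S).$$
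Applying (1) to $S_1$ shows that a $q'$-cover of the contracted instance is a $q_0q'$-cover of $H^X$. This costs one more constant factor per level, and leaves the bounds of Step 3 unchanged.

The contracted instance has size at most $(|E_X|+\nu_X(X))L^{O(\varepsilon)}$. On each level, the later edges are distinct edges of $H$, and the masses total at most $L^{1+O(\varepsilon)}$. So each level has total size $L^{1+O(\varepsilon)}$, and the compressions take total time $L^{1+O(\varepsilon)}$. Taking $\varepsilon$ to be a small multiple of $\delta$ finishes the proof. ∎

### Proof of Theorem 4: Correctness of APC

**Certificates.** For $s\ge s^*$, a set of finite capacity in $\tilde H_s$ lifts to the union of the components of $H_s-F$ that it meets. The lift cuts the same edges of $F\cup R$, cuts no others, and has the same mass on each side. Conversely, a set $S'$ with $\partial_sS'\subseteq F$ restricts to $S'\cap U$ with the same cut and masses.

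Lift a recorded set to the root, using time $s_0$ at every level, and call the result $C$. Let $J$ run from $e_a$ to the $t'$-th edge of the recording call's list $R$. Let $J'$ run from $e_{a-s_0}$ to the last edge of that list. The probed mass corresponds to $\mathrm{vol}_J$ and the probed graph to $G_{J'}$. So $(C,J,J',\lambda)$ is a certificate.

**Approximation.** Assume that all probes meet the guarantee of Lemma 2. For a call, let $v(s,t)$ be the minimum of 1 and the values recorded by it or its descendants that serve $(s,t)$. We show by induction on the height of the call that $v(s,t)=O(\gamma)\psi(s,t)$, losing a constant factor per level.

If $|R|=1$, this is Lemma 2. Otherwise we may assume $\psi(s,t)<1/(8q)$, since $v\le1$.

Suppose $s<s^*$, or $s^*$ does not exist. Then some component of $H_s-F$ has positive mass and misses $U$. No edge of $H_s+R$ leaves it, and the first edge of $R$ puts mass outside it. So the probe with $t'=1$ gives $v(s,t)=0$.

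Now let $s\ge s^*$. Let $S$ attain $\psi(s,t)=c/x$, where $c$ is its capacity in $H_s+R_t$ and $x$ is the smaller of its two masses. Take $S'$ from (1), and put $Z=S\triangle S'$. Then
$$c_s(S')+\deg R(Z)\le q\,c_s(S)\le qc\le x/8.$$

*Case 1: $\mu_t(Z)\le x/2$ or $\mu_t(\bar Z)\le x/2$.* The set $S'$ differs from $S$, or from $\bar S$, by mass at most $x/2$. So both its sides have mass at least $x/2$. An edge of $R_t$ cut by $S'$ is cut by $S$ or touches $Z$, so $S'$ has capacity at most $qc$ in $H_s+R_t$. This cut survives the contraction. The child whose block contains the $t$-th edge of $R$ therefore has sparsity at most $2q\,\psi(s,t)$ at the corresponding pair, and induction applies.

*Case 2: both masses exceed $x/2$.* Here $Z$ is itself sparse, even with all of $R$ present. Its capacity in $H_s+R$ is at most
$$c_s(S)+c_s(S')+\deg R(Z)\le(q+1)c.$$
Let $t'$ be the largest power of two with $t'\le t$. Then $\mu_{t'}(Z)\ge\mu_t(Z)-\deg R(Z)\ge x/8$. Since $2t'\ge t$ and $\mu_t(\bar Z)\le\mu(\bar Z)+2t$,
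$$\mu_{t'}(\bar Z)\ge\mu(\bar Z)+2t'-\deg R(Z)\ge\tfrac12\mu_t(\bar Z)-x/8\ge x/8.$$
The probe for $t'$ gives $v(s,t)\le32(q+1)\gamma\,\psi(s,t)$.

The recursion has constant depth, so the theorem follows. ∎

### Proof of Theorem 1: Temporal to static

**Bound 1.** Let $I=[l,r]$ be an interval of the list. Take the largest $j$ with $2^j\le\max\{1,|I|/4\}$, and let $a$ be the least multiple of $2^j$ with $a\ge l$. Then $a-l<2^j$, $a-l\le|I|/4$ and $|I|<2^{j+3}$.

So the root instance $(j,a)$ has $\psi(a-l,\,r-a+1)=\mathrm{sp}(G_I,\mathrm{vol}_{J_1})$, where the suffix $J_1=[a,r]$ holds at least $3/4$ of $I$. A root instance of the reversed list does the same for a prefix.

Let $\tilde\phi(I)$ be the minimum of 1 and the values serving $I$ in these two recursions. Theorem 4 and Lemma 1 give $\phi(I)\le\tilde\phi(I)\le O(\gamma)\phi(I)$.

A query follows one path in each recursion and reads $O(\log^2N)$ triples per call. The set is recovered by lifting along that path. The cost of construction was bounded in Sec. IV-D.

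**Bound 2.** Store prefix sums of the degrees, and a sparsifier (T4) for each dyadic time interval. This takes time $\tilde O(M+nT)$. For any interval we can then assemble, in time $\tilde O(n)$, its exact degrees and a graph that overestimates its cuts by a factor of at most 2.

For each right end $r$ and each $i\le\log_{4/3}N$, let $J$ be the shortest interval ending at $r$ with weight at least $(4/3)^i$, if one exists. Probe the graphs $G_{[l,r]}$ with $[l,r]\supseteq J$, using the fixed mass $\mathrm{vol}_J$. The proof of Lemma 2 applies with each static call made on the assembled sparsifier, at the cost of another factor 2. Do the same with time reversed.

An interval with weight in $[(4/3)^i,(4/3)^{i+1})$ has such a suffix $J$ holding at least $3/4$ of its weight, and likewise a prefix. Lemma 1 completes the proof. ∎

### Proof of Corollary 2: Approximation

Apply Theorem 1 and (T5) with sufficiently small exponents. This solves Problem 2.

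For Problem 1, pair each certificate with the largest time interval $I$ that it serves, if there is one, and give it the score $\eta(I)\lambda$. Add one more candidate: a single vertex, with the whole timeline and $\lambda=1$. Output the candidate of least score.

Let $I^*$ be optimal. The candidate defining $\tilde\phi(I^*)$ is paired with an interval containing $I^*$. Its score is therefore at most $\eta(I^*)\tilde\phi(I^*)=O(\sqrt{\log n})\,\eta(I^*)\phi(I^*)$.

To obtain a connected community, as in [1], take the side of smaller volume and return its connected component of least conductance. Cuts and volumes add over these components, so the conductance does not increase. ∎
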